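# Constraints after every history in controlled Markov chains and stochastic games: convergence and robust divergence in the discount factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite controlled Markov chains, of arbitrary ergodic structure, in which discounted constraints must hold after every history. Under a Slater condition on the closed classes, we prove that the set of attainable costs converges as the discount factor tends to one. We describe the limit and approach it by policies that meet the constraints exactly. The result applies, under that condition, to time-consistent constrained Markov decision processes and to extensive-form correlated equilibria of stochastic games.

Without the condition there may be no limit. We construct a finite two-player stochastic game, with observed states and actions, whose set of equilibrium payoffs diverges both with public randomization and with extensive-form correlation. This holds for Nash and for subgame perfect equilibria. The sets have nonempty interior for discount factors near one, and the divergence survives all small perturbations of the payoffs, the transition law being fixed.

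**Key-words:** Constrained Markov decision processes. Vanishing discount. Stochastic games. Correlated equilibrium. Folk theorem.

## 1 Introduction

Consider a finite controlled Markov chain with several costs, discounted by a factor $\alpha$. Suppose that the constraints bear on the expected future costs given *any* history, and not only on their expectation at the start. This is the case for a controller who must keep a guarantee at all times, and for a mediator whose advice the players of a game may reject at any stage. For each $\alpha$ one obtains a convex program with infinitely many constraints. Three questions arise:

- (i) Do the values converge as $\alpha\to1$, whatever the ergodic structure?
- (ii) What is the limit? Can a policy that is admissible for one large discount factor be adapted, at a small cost, to all discount factors close enough to one?
- (iii) When no Slater condition holds, does convexity still give a limit, at least for generic costs?

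For constraints imposed only at the start, Tidball and Altman [19] answered (i) and (ii) under a Slater condition. The limit is the average cost value, and a policy is repaired by an initial lottery with a strictly feasible one. The answer to (iii) is then positive, since the value is rational in $\alpha$ near one whenever the problem is feasible there [2].

These arguments do not apply here. There is no reduction to a lottery over stationary policies, and the slack provided by an initial lottery is lost once the history reveals its outcome.

We answer (i) and (ii) under a Slater condition in Theorems 3.1 and 3.2. A policy is slowed down by inserting pauses, and the strictly feasible policy receives a share of time at the end of the play. The limit is in general not an average cost value.

Our main result, Theorem 4.1, answers (iii) in the negative. It gives an open set of payoffs, for a finite two-player stochastic game, on which the extensive-form correlated equilibrium payoffs have no limit. In the same games the equilibrium payoffs with public randomization have no limit either. Thus no folk theorem identifying a limit set of these equilibrium payoffs can hold for all finite stochastic games, even with generic payoffs.

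We end with the related work. The folk theorems of [6, 9, 13] use irreducibility, or assume that long-run quantities do not depend on the initial state. The closest result to Theorem 4.1 is due to Renault and Ziliotto [14], who gave the first finite stochastic games with diverging equilibrium payoffs. One of their examples withstands normal-form correlation, and another withstands payoff perturbations. They point out that both have equilibrium sets with empty interior, and that neither withstands extensive-form correlation. They overcome these limitations by hiding the state from the players. We overcome them with an observed state. The idea of playing the scale $\sqrt{1-\alpha}$ against a geometric grid comes from the zero-sum examples of [18, 21], which lie outside the finite, fully observed model. Here the grid is produced by incentive constraints.

The time inconsistency of multichain constrained problems was pointed out by Haviv [11]. We use the recursion on promised costs of [1, 5], and time sharing appears in [3]. The description of correlated equilibria by constraints after every history follows [16, 17], where the undiscounted game is studied. Algorithms for a fixed horizon or discount factor are given in [10, 20].

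## 2 The model

Let $\mathbf X$ be a finite state space, $\mathbf A(x)$ the finite set of actions at $x$, $P_{xay}$ the transition law, and $d(x,a)\in\mathbb R^K$ a vector of costs. We write $\lambda=1-\alpha$ and use the maximum norm $|\cdot|$.

A history is $h_t=(x_0,a_0,\dots,x_t)$. A policy $u$ chooses $a$ after $h$ with probability $u(a|h)$. Put
$$D_\alpha(u|h_t)=\lambda\,E^u\Big[\sum_{\tau\ge t}\alpha^{\tau-t}d(x_\tau,a_\tau)\,\Big|\,h_t\Big].$$
Define $D_\alpha(u|h_t,a)$ by conditioning also on $a_t=a$.

There are finitely many constraints $j$. Each consists of a state $x^j$, a set $A_j\subset\mathbf A(x^j)$, an index $k_j$, and bounds $V_j^\alpha(a)$, $a\in A_j$, which have finite limits $V_j(a)$ as $\alpha\to1$. A policy is *$\alpha$-admissible* from $x$ if
$$\sum_{a\in A_j}u(a|h)\big[D^{k_j}_\alpha(u|h,a)-V_j^\alpha(a)\big]\le0 \tag{1}$$
for every $j$ and every history $h$ of positive probability that ends in $x^j$. After multiplication by the probability of $h$, (1) is linear in the law of the play. Hence
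$$W_\alpha(x)=\{D_\alpha(u|x):\ u\text{ is $\alpha$-admissible from }x\}$$
is convex. An objective is included as one more coordinate of $d$.

A nonnegative measure $\rho$ on state-action pairs is *invariant* if $\sum_a\rho(y,a)=\sum_{x,a}\rho(x,a)P_{xay}$ for all $y$. We write $d(\rho)=\sum\rho(x,a)d(x,a)$. A *closed class* is a minimal nonempty set of states that no action can leave. A state or class is *accessible* from $x$ if some policy reaches it from $x$, in zero or more steps, with positive probability. Our Slater condition is:

**(S)** Every closed class $C$ carries an invariant probability $\rho_C$ such that $d^{k_j}(\rho_C)<V_j(a)$ whenever $C$ is accessible from $x^j$ and $a\in A_j$.

**Remark 2.1** Assume (S). By mixing in a little of the invariant law of the uniformly randomizing policy, we may take $\rho_C$ positive on all pairs of $C$. Let $v$ be the stationary policy that uses $\rho_C(a|x)$ on each $C$ and randomizes uniformly elsewhere. Its recurrent classes are the closed classes. So $D_\alpha(v|y)$ converges to a vector $\bar d(y)$, a convex combination of the $d(\rho_C)$ with $C$ accessible from $y$. Consequently, for some $\eta\in(0,1]$,
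$$\bar d^{\,k_j}(y)\le V_j(a)-\eta\qquad\text{if $y$ is accessible from $x^j$ and $a\in A_j$.} \tag{2}$$
In particular, $v$ is $\alpha$-admissible from every state for $\alpha$ near one.

## 3 Key theorems for convergence

Throughout this section (S) holds, and the costs are scaled so that $|d|\le1$. The description of the limit needs three definitions.

Let $\mu$ be a nonnegative measure on $\mathbf A(x)$ and let $w(a)\in\mathbb R^K$. The pair $(\mu,w)$ is *strict at $x$* if
$$\sum_{a\in A_j}\mu(a)\big[w^{k_j}(a)-V_j(a)\big]<0\qquad\text{whenever } x^j=x \text{ and }\mu(A_j)>0.$$

A *regime* is an invariant probability $\rho$ for which the policy $\rho(a|x)$ is irreducible on the states charged by $\rho$. We say that $\rho$ *visits* these states.

A regime $\rho$ *tolerates* a vector $w$ if $\rho(y,\cdot)$, paired with the constant function $w$, is strict at every state $y$ that it visits. The tolerated vectors form an open convex set.

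Let $(W(x))_{x\in\mathbf X}$ be the smallest family of sets that obeys the following rules.

- **Start.** $\bar d(x)\in W(x)$.
- **Move.** Let $\mu$ be a probability on $\mathbf A(x)$, let $w(a,y)\in W(y)$, and put $w(a)=\sum_yP_{xay}w(a,y)$. If $(\mu,w)$ is strict at $x$, then $\sum_a\mu(a)w(a)\in W(x)$.
- **Pause.** Let $w\in W(x)$, let $\rho$ be a regime visiting $x$, and put $w'=qw+(1-q)d(\rho)$ with $0<q\le1$. If $\rho$ tolerates $w$ and $w'$, then $w'\in W(x)$.

Each $w\in W(x)$ has a finite derivation from these rules, which we call a *plan* with value $w$. No discount factor occurs in a plan.

**Theorem 3.1** *(Convergence of the values) Under (S), for every $x$ the set $W_\alpha(x)$ is nonempty for $\alpha$ near one and converges to the closure of $W(x)$ in the Hausdorff distance. In particular, the infimum of any continuous function over $W_\alpha(x)$ converges.*

**Theorem 3.2** *(Robustness of the policies) Assume (S).*

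*i) A plan with value $w\in W(x)$ yields, for all $\alpha$ near one, an $\alpha$-admissible policy $u_\alpha$ with $D_\alpha(u_\alpha|x)\to w$. Only the lengths of the pauses depend on $\alpha$.*

*ii) For every $\delta\in(0,1)$ there is $\alpha_0<1$ such that, if $\alpha>\alpha_0$ and $u$ is $\alpha$-admissible from $x$, then some plan at $x$ has a value within $3\delta$ of $D_\alpha(u|x)$.*

### 3.1 Auxiliary properties

Fix $\delta\in(0,1)$ and put $\epsilon=\delta\eta/8$. Take $\alpha$ so close to one that $|V_j^\alpha(a)-V_j(a)|\le\epsilon$ for all $j$ and $a$. Let $u$ be $\alpha$-admissible from $x$. Only histories of positive probability are considered. In this section the constants in $O(\cdot)$ depend only on the model and on $\delta$.

Write $d_t=d(x_t,a_t)$, $w_t=D_\alpha(u|h_t)$ and $w_t^+=D_\alpha(u|h_t,a_t)$. Then
$$w_t=E[w_t^+|h_t],\qquad w_t^+=\lambda d_t+\alpha E[w_{t+1}|h_t,a_t]. \tag{3}$$

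Let $\ell=\lceil\lambda^{-1/2}\rceil$, and let $T$ be the least multiple of $\ell$ with $\alpha^T\le\epsilon$. Thus $\lambda T=O(1)$. Cut $[0,T)$ into blocks $B_n=[n,n+\ell)$, where $n$ is a multiple of $\ell$, and put
$$\Delta_n=\frac1\ell\,E\Big[\sum_{t\in B_n}|w_t^+-w_n|\,\Big|\,h_n\Big].$$

The first lemma replaces the cost of a stage by the cost of a regime in which the play could pause.

**Lemma 3.1** *One can attach to each history $h_t$, $t<T$, either a regime $\rho_t$ visiting $x_t$ or the label "idle", with the following properties. Put $(e_t,i_t)=(d(\rho_t),0)$ in the first case and $(e_t,i_t)=(0,1)$ in the second. If $h_t$ is not idle, then for all $j$*
$$\sum_{a\in A_j}\rho_t(x^j,a)\big[w_t^{k_j}-V_j(a)-4\epsilon\big]\le0. \tag{4}$$
*Moreover, for each block,*
$$E\Big[\sum_{t\in B_n}i_t\,\Big|\,h_n\Big]+\Big|E\Big[\sum_{t\in B_n}(e_t-d_t)\,\Big|\,h_n\Big]\Big|=O(1+\ell\Delta_n). \tag{5}$$

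**Proof.** Fix a finite $\epsilon$-net of $[-1,1]^K$. For $\xi$ in the net, let $\mathcal P(\xi)$ be the polyhedral cone of invariant measures $\rho$ such that
$$\sum_{a\in A_j}\rho(x^j,a)\big[\xi^{k_j}-V_j(a)-2\epsilon\big]\le0\quad\text{for all }j. \tag{6}$$

Given $h_n$, choose $\xi$ within $\epsilon$ of $w_n$. Let $f$ be the vector of expected state-action frequencies in $B_n$, given $h_n$. It satisfies the invariance equations up to $1/\ell$. Averaging (1) over the block shows that it satisfies (6) up to $\Delta_n$.

By Hoffman's bound [12], the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation. Since the net is finite, there is $f'\in\mathcal P(\xi)$ with
$$\|f-f'\|_1=O(\Delta_n+1/\ell).$$
Splitting $f'$ along its recurrent classes writes it as a nonnegative combination of regimes that visit disjoint sets of states. Each of them satisfies (6), because each inequality concerns a single state.

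For $t\in B_n$, suppose that one of these regimes visits $x_t$ and that $|w_t-w_n|\le\epsilon$. We then let $\rho_t$ be that regime. Otherwise $h_t$ is idle. Inequality (4) follows from (6), since $|w_t-\xi|\le2\epsilon$.

By (3) and Markov's inequality, the expected number of $t\in B_n$ with $|w_t-w_n|>\epsilon$ is at most $\ell\Delta_n/\epsilon$. The expected number of visits to states not charged by $f'$ is at most $\ell\|f-f'\|_1$. This bounds the first term of (5).

For the second, let $e(y)$ be the cost of the regime that visits $y$, and $0$ if there is none. The functions $e$ and $d$ have the same integral under $f'$. Their integrals under $f$ therefore differ by at most $2\|f-f'\|_1$. Since $|e_t-e(x_t)|\le i_t$, (5) follows. ■

**Lemma 3.2** *Let $t<T$, and let $E_t$ denote expectation given either $h_t$ or $(h_t,a_t)$. Then*
$$\lambda E_t\sum_{\tau=t}^{T-1}\alpha^\tau i_\tau+\lambda\Big|E_t\sum_{\tau=t}^{T-1}\alpha^\tau(e_\tau-d_\tau)\Big|=O(\lambda^{1/4}).$$

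**Proof.** By (3), the sequence $w_0,w_0^+,w_1,w_1^+,\dots$ is a martingale plus a drift of at most $2\lambda$ per stage. Let $M_n$ be the martingale part of $w_n$. It is $O(1)$ up to time $T$.

Put $\beta_n=E[\|M_{n+\ell}-M_n\|_2^2\,|\,h_n]$. Then $\Delta_n\le\sqrt{\beta_n}+2\lambda\ell$. By orthogonality of the increments, $E_t\sum_{n>t}\beta_n=O(1)$, the sum being over the blocks. There are $O(\lambda^{-1/2})$ blocks, so the Cauchy–Schwarz inequality gives
$$E_t\sum_{n>t}\Delta_n=O(\lambda^{-1/4}).$$

The block containing $t$ contributes $O(\lambda\ell)$ to the expression in the lemma. In the later blocks, replacing $\alpha^\tau$ by $\alpha^n$ costs $O(\lambda\ell\cdot\lambda T)$ in total. Both errors are $O(\lambda^{1/2})$. By (5), what remains is $O\big(\lambda E_t\sum_{n>t}(1+\ell\Delta_n)\big)=O(\lambda^{1/4})$. ■

### 3.2 Proof of the main results

**Proof of Theorem 3.2:** i) We use induction on the plan. For Start, take the policy $v$ of Remark 2.1.

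For Move, play $\mu$ and continue with the policies already obtained for the $w(a,y)$. At the first stage, the constraints with $\mu(A_j)=0$ are void. The others hold for $\alpha$ near one by strictness.

For Pause, choose integers $N=N(\alpha)$ with $\alpha^N\to q$. Follow the regime until the first visit to $x$ at or after time $N$, and then start the policy obtained for $w$.

The chain of the regime is finite and irreducible. So, from any starting pair, the partial sums of $Ed(x_t,a_t)-d(\rho)$ are bounded, and so is the expected time to reach $x$. At any time $t$ before the switch, the cost given the history and the action is therefore
$$\alpha^{(N-t)^+}w+\big(1-\alpha^{(N-t)^+}\big)d(\rho)+o(1),$$
uniformly as $\alpha\to1$. This is within $o(1)$ of the segment $[w',w]$, a compact set of tolerated vectors. Hence (1) holds for $\alpha$ near one, and the cost at time $0$ tends to $w'$.

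ii) We keep the first $T$ stages of $u$ as moves, put a pause before each stage that is not idle, and end with $v$. Define
$$b_t=(1-\delta)\alpha^t,\qquad p_t=\lambda b_t(1-i_t),\qquad m_t=1-\sum_{\tau<t}p_\tau .$$
Here $p_t$ is the weight of the pause at time $t$, and $m_t$ is the weight not yet spent. Note that $m_t-b_t\ge\delta$, and that $h_t$ determines $m_{t+1}$. Put
$$z_t=\frac1{m_t}E\Big[\sum_{\tau=t}^{T-1}p_\tau e_\tau+m_T\,\bar d(x_T)\,\Big|\,h_t\Big],\qquad z_t^+=E[z_{t+1}|h_t,a_t],\qquad z_t'=E[z_t^+|h_t].$$
These vectors have norm at most $1$, and
$$m_tz_t=p_te_t+m_{t+1}z_t'. \tag{7}$$

We have $p_\tau e_\tau=\lambda b_\tau e_\tau$ and $m_T=m_t-b_t+b_T+\lambda\sum_{\tau=t}^{T-1}b_\tau i_\tau$. Lemma 3.2 and (3) then give
$$m_tz_t^+=b_tw_t^++(m_t-b_t)E[\bar d(x_T)|h_t,a_t]+\text{error}, \tag{8}$$
$$m_tz=b_tw_t+(m_t-b_t)E[\bar d(x_T)|h_t]+\text{error},\qquad z\in\{z_t,z_t'\}. \tag{9}$$
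Each error is at most $2\alpha^T+O(\lambda^{1/4})$, hence at most $3\epsilon$ for $\alpha$ near one.

We show by backward induction that $z_t\in W(x_t)$. This holds for $z_T=\bar d(x_T)$. Let $t<T$. For a constraint with $x^j=x_t$, (1), (2) and (8) give
$$m_t\sum_{a\in A_j}u(a|h_t)\big[z_t^{+,k_j}(a)-V_j(a)\big]\le u(A_j|h_t)\,(\epsilon-\delta\eta+3\epsilon).$$
The last factor is negative. So the Move rule applies, and $z_t'\in W(x_t)$.

If $h_t$ is idle, then $z_t=z_t'$. Otherwise let $x^j$ be visited by $\rho_t$. Then $x_t$, and hence $x_T$, is accessible from $x^j$. By (2), (4) and (9), for $z\in\{z_t,z_t'\}$,
$$m_t\sum_{a\in A_j}\rho_t(x^j,a)\big[z^{k_j}-V_j(a)\big]\le\rho_t(x^j,A_j)\,(4\epsilon-\delta\eta+3\epsilon).$$
The last factor equals $-\epsilon$, so $\rho_t$ tolerates both vectors. By (7) and the Pause rule, $z_t\in W(x_t)$.

Finally, (9) at $t=0$ gives $|z_0-w_0|\le2\delta+3\epsilon\le3\delta$. ■

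**Proof of Theorem 3.1:** By Theorem 3.2 ii), $W_\alpha(x)$ lies within $3\delta$ of $W(x)$ for $\alpha$ near one. For the other direction, apply Theorem 3.2 i) to each point of a finite $\delta$-net of the bounded set $W(x)$. ■

### 3.3 The case of common bounds

Take the constrained problem of [19], but require $D^k_\alpha(u|h)\le V^k$, for each constrained index $k$, after every history of positive probability. This is (1) with $A_j=\mathbf A(x^j)$ and constant bounds.

**Corollary 3.1** *Suppose that from every initial state some policy has upper average costs strictly below the bounds $V^k$. Then the value of the problem with constraints after every history converges as $\alpha\to1$.*

**Proof.** Start in a closed class. Any accumulation point of the expected frequencies of the given policy is an invariant probability as required in (S). ■

The hypothesis is that of [19, Theorem 4.1], made for each initial state. The limit, however, is different.

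**Remark 3.1** Let the initial state lead with equal probabilities to state $1$ and to an absorbing state $2$. In state $1$ one may stay or leave for $2$. Staying has cost $d=1$, and all other pairs have $d=0$. We minimize the cost $1-d$ under the bound $1/2$ on $d$.

With the constraint at the start only, the limit value is $1/2$. With the constraint after every history, the discounted value is $1-\alpha/4$, attained by leaving at a constant rate. It tends to $3/4$.

With average costs and the constraint after every history, the value is $1$. Indeed, if the probability of staying forever were positive, its conditional version would tend to one along the history of staying.

## 4 Stochastic games: the divergence in the discount factor

Now let $\mathbf A(x)$ be a product of finite action sets, one for each player. Player $i$ maximizes the normalized discounted sum of his payoffs $r^i(x,a)$. States and actions are observed. We consider two kinds of equilibria.

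A *mediated* equilibrium (extensive-form correlated equilibrium, see [8, 17]) is a Nash equilibrium of the game extended by some device. Before each stage the device sends private messages, whose law may depend on the past.

A *public* equilibrium is one whose device shows all players the same uniform random number, independent of the past.

An equilibrium of either kind is *perfect* if the messages are disclosed after each stage and the continuation after every history is again an equilibrium. For public equilibria this is subgame perfection.

Let $\gamma^i_\alpha(x)$ be the value of the zero-sum game in which $i$ maximizes his payoff against the other players acting as one. This value exists, with stationary optimal strategies [15], and has a limit $\gamma^i(x)$ as $\alpha\to1$ [4].

For a law $\mu$ on $\mathbf A(x)$ and payoff vectors $w(a)$, the incentive constraints are, for all $i$, $a_i$ and $b_i$,
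$$\sum_{a_{-i}}\mu(a)\Big[w^i(a)-\lambda r^i(x,b_i,a_{-i})-\alpha\sum_yP_{x(b_i,a_{-i})y}\,\gamma_\alpha^i(y)\Big]\ge0. \tag{10}$$
Take $\mu=u(\cdot|h)$, and let $w(a)$ be the payoff given $(h,a)$. With $d=-r$, these are constraints of the form (1). The next fact is standard.

**Proposition 4.1** *For the constraints (10), the set of mediated equilibrium payoffs at $x$ is $-W_\alpha(x)$.*

**Proof.** Given an equilibrium, let $u(a|h)$ be the law of the action profile given the past states and actions. Player $i$ may wait until $h$ occurs and his strategy prescribes $a_i$, play $b_i$ instead, and then guarantee $\gamma^i_\alpha$. This is not profitable, which is (10).

Conversely, let the device draw from an admissible $u$ and tell each player his own action. After a first disobedience by $i$, it coordinates the others so as to hold $i$ to $\gamma^i_\alpha$. By (10), no first disobedience is profitable. ■

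**Corollary 4.1** *Suppose that every closed class carries an invariant probability $\rho$ with $r^i(\rho)>\max_x\gamma^i(x)$ for all $i$. Then, from every state, the set of mediated equilibrium payoffs converges to the closure of $-W(x)$.*

Indeed, the hypothesis implies (S). Neither the feasible payoffs nor the values $\gamma^i$ need be independent of the initial state.

Our main result shows that such a hypothesis cannot be replaced by genericity of the payoffs or by full dimension. Put
$$1-\alpha_n=(0.98\cdot2^{-n})^2,\qquad 1-\alpha_n'=(\tfrac43\cdot2^{-n})^2 .$$

**Theorem 4.1** *(Robust divergence) There are a finite two-player stochastic game, an initial state, and $\zeta>0$ with the following property. Change each payoff $r^i(x,a)$ by at most $\zeta$, keeping the transition law. Fix a kind of equilibrium, and let $\sigma=-3/4$ for mediated and $\sigma=-3$ for public equilibria. Then:*

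*i) For all large $n$, the $\alpha_n$-discounted game has a perfect equilibrium of that kind whose payoff satisfies $w^1+w^2\ge\sigma+1/2$.*

*ii) For all large $n$, every equilibrium of that kind of the $\alpha_n'$-discounted game, perfect or not, satisfies $w^1+w^2\le\sigma$.*

*iii) For all $\alpha$ near one, the perfect public equilibrium payoffs contain a fixed nonempty open set.*

*Hence none of the four sets of equilibrium payoffs (mediated or public, Nash or perfect) converges as $\alpha\to1$.*

The proof occupies the next section.

**Remark 4.1** Each absorbing state of the game has a single action profile, and we claim no robustness to changes in the transition law. One cannot also exclude converging *selections* of equilibrium payoffs, since these exist in every finite stochastic game [14, Corollary 2.2].

## 5 Oscillation of the equilibrium payoffs

For a payoff vector $w$, call $g=w^1$ the *gain* and $s=-(w^1+w^2)$ the *loss*.

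The game contains a loop, each round of which roughly halves the gain and divides the loss by four. The least loss compatible with a given gain is therefore close to a polygon, inscribed in a parabola $s=\kappa g^2$ at the points $g=2^{-n}$. Between vertices, the polygon exceeds the parabola by a factor of up to $9/8$.

The rest of the game asks for a gain of about $\sqrt\lambda$ with a loss of at most $1.1\kappa\lambda$. This can be granted near a vertex, but not near the middle of an edge. We use one loop for each kind of equilibrium.

### 5.1 The game

Let $\kappa=10^{-3}$ and $\theta_0=2^{-10}$. We use the following notation.

- $(p,q)^*$ is an absorbing state with payoff $(p,q)$. We put $\Omega=(-20,-20)^*$ and $Z=(\theta_0,-\theta_0-\kappa\theta_0^2)^*$.
- For $|q|\le1$, $[q]$ is the lottery over the two states $(1,-1)^*$ and $(-1,1)^*$ with mean payoff $(q,-q)$.
- $\langle y_1,\dots,y_k\rangle$ is a state in which each player names an index. If both name $j$, the next state is $y_j$. Otherwise it is $\Omega$.

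In a matrix, player 1 chooses the row, and the entry is the law of the next state. Payoffs in non-absorbing states are zero, with two exceptions marked below. Let
$$G_1=\begin{pmatrix}\langle(1,-10)^*,(-1,-10)^*\rangle&(10,-11)^*\\ [0]&(1,1)^*\end{pmatrix},\qquad Q=\begin{pmatrix}Q^\dagger&[0]\\ [0]&(1,-2)^*\end{pmatrix}.$$
The entry marked $\dagger$ has stage payoff $(1,-2)$. The state $G_2$ is $G_1$ with the roles of the players exchanged.

The two loops are
$$L_1=\begin{pmatrix}\frac14S_1+\frac34[0]&[\frac14]\\ [0]&\frac12G_1+\frac12[1]\end{pmatrix},\qquad L_2=\begin{pmatrix}\frac12S_2+\frac12[0]&\frac12G_2+\frac12[1]\\ \langle[1],[-1]\rangle&[-\frac12]\end{pmatrix},$$
where $S_k=\langle L_k,\,Z,\,(-10,-10)^*\rangle$ for $k=1,2$.

In the state $N_k$, player 1 alone chooses between $S_k$ and $Q$. Put $M_k=\langle N_k,[-1]\rangle$, $F=\langle(-2,-2)^*,(-2,-3)^*,(-3,-2)^*\rangle$, and
$$I_k=\begin{pmatrix}M_k^\ddagger&[0]&\Omega\\ [0]&(1,1)^*&(-18,2)^*\\ \Omega&(2,-18)^*&F\end{pmatrix}.$$
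The entry marked $\ddagger$ has stage payoff $(0.55\kappa,0.55\kappa)$. The initial state leads to $I_1$ and $I_2$ with probability $1/2$ each.

Now perturb the payoffs by at most $\zeta$. A positive affine change of each player's payoffs restores the two payoffs $(1,-1)$ and $(-1,1)$ exactly. It preserves the equilibria and moves all payoffs by $O(\zeta)$. We work with this normalization.

Put $\omega=\zeta\lambda$. Each stage whose unperturbed payoff is zero contributes $O(\omega)$. The constants in $O(\cdot)$ now depend only on the unperturbed game. We take $\zeta$ small enough, and then $\lambda$ small enough.

### 5.2 Auxiliary properties

Upper bounds rest on the first-stage decomposition. An equilibrium payoff at $x$ is an average of vectors $\sum_a\mu(a)w(a)$, where $(\mu,w)$ satisfies (10) and
$$w(a)=\lambda r(x,a)+\alpha\sum_yP_{xay}w(a,y).$$
Here $w(a,y)$ is an equilibrium payoff of the same kind at $y$ whenever $\mu(a)P_{xay}>0$.

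For public equilibria, the average is over the first random number. In that case $\mu$ is a product, and all the actions that a player uses give him the same payoff.

To prove an affine inequality for all equilibrium payoffs, it suffices to prove it for these vectors. We write $\mu_{ab}$, $g_{ab}$ and $s_{ab}$ for the probability, gain and loss of the cell $(a,b)$.

To construct perfect equilibria, we check the incentives at the first stage and continue with perfect equilibria. Where no continuation is specified we use a stationary equilibrium, which exists in every finite discounted game [7].

In particular, suppose that each $y_j$ has a perfect equilibrium giving both players at least $-15$. Any public lottery over these is then sustained at $\langle y_1,\dots,y_k\rangle$. If its mean is $w$, the resulting payoff is $\alpha w+O(\omega)$.

The first lemma says that $G_i$ serves as a precise threat but is costly to visit.

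**Lemma 5.1** *We have $\gamma^i_\alpha(G_i)\ge-O(\omega)$, and some perfect public equilibrium at $G_i$ gives player $i$ a payoff $O(\omega)$. Every mediated equilibrium at $G_i$ has $s\ge1/2$.*

**Proof.** By symmetry, take $i=1$. Row 2 guarantees $-O(\omega)$.

For the equilibrium, play the cell $(1,1)$. Choose the lottery that follows so that player 1 gets exactly his payoff in the cell $(2,1)$. Player 2 gets about $-10$, against about $-11$ if she deviates.

For the last claim we neglect terms $O(\zeta+\lambda)$. Constraint (10) for column 1 gives $\mu_{21}\le\mu_{11}$. For row 2 it gives $9\mu_{22}\le20\mu_{21}$. Also $s_{11}\ge9$, $s_{12}=1$, $s_{21}=0$ and $s_{22}=-2$. Hence
$$s-1\ge8\mu_{11}-\mu_{21}-3\mu_{22}\ge(8-1-\tfrac{20}3)\mu_{11}\ge0.\qquad■$$

**Lemma 5.2** *We have $\gamma_\alpha^1(Q)=\sqrt\lambda\,(1+O(\zeta+\sqrt\lambda))$, and a stationary equilibrium at $Q$ gives player 1 exactly this payoff. Every equilibrium at $Q$ has $g\ge\gamma^1_\alpha(Q)$ and $s\ge g/2-O(\omega)$.*

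**Proof.** By Shapley's equation [15], $\gamma=\gamma^1_\alpha(Q)$ is the value of a matrix game
$$\begin{pmatrix}\lambda p+\alpha\gamma&b\\ c&q\end{pmatrix},\qquad p,q=1+O(\zeta+\lambda),\quad b,c=O(\omega).$$
Since $\gamma\ge-O(\omega)$, both diagonal entries exceed $b$ and $c$. So the optimal strategies are completely mixed and equalizing, $\gamma>\max(b,c)$, and
$$(\gamma-b)(\gamma-c)=\lambda(p-\gamma)(q-\gamma).$$
This gives first $\gamma=O(\sqrt\lambda)$, and then the stated estimate.

The negative of player 2's matrix has the same form, with $p$ and $q$ near $2$. Let each player use the strategy that equalizes the other's matrix. This is a stationary equilibrium with payoff $(\gamma^1_\alpha(Q),\gamma^2_\alpha(Q))$.

The bound on $g$ holds because player 1 can guarantee $\gamma$. Finally, $s-g/2$ is positive for payoffs near $(1,-2)$ and has mean zero under $[0]$. At most one other stage occurs, and it contributes $O(\omega)$. ■

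From now on, an equilibrium at a state with index $k$ is understood to be mediated if $k=1$ and public if $k=2$.

Starting from $S_k$, $L_k$ or a cell of $L_k$, the play reaches within a bounded expected time either $G_k$ or an absorbing state with nonnegative loss. By Lemma 5.1, all equilibrium payoffs at these states, and in their cells of positive probability, satisfy
$$s\ge-O(\omega). \tag{11}$$

The chord of the parabola between $g=\theta$ and $g=2\theta$ is the zero set of
$$\varphi_\theta(w)=s/\kappa-3\theta g+2\theta^2 .$$

**Lemma 5.3** *Let $\theta\le32$ be an integer power of $2$. Every equilibrium payoff $w$ at $S_k$ satisfies $\varphi_\theta(w)\ge-O(\zeta\theta^2+\omega)$, uniformly in $\theta$.*

**Proof.** Let $e_\theta\ge0$ be the least number such that $\varphi_\theta\ge-e_\theta$ on these payoffs. Since $g\le11$, (11) gives $e_{32}=O(\omega)$. It therefore suffices to prove, for $\theta\le16$,
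$$e_\theta\le\max\{e_{2\theta}/4,\ O(\zeta\theta^2)\}+O(\omega). \tag{12}$$
Note that $\varphi_\theta(\alpha w)\ge\alpha\varphi_\theta(w)$. So discounting preserves a nonpositive lower bound on $\varphi_\theta$.

At $\Omega$ and $(-10,-10)^*$ the function $\varphi_\theta$ is positive. At $Z$ it equals $(\theta_0-\theta)(\theta_0-2\theta)+O(\zeta)$. This is positive if $\theta\le\theta_0/4$, and at least $-O(\zeta\theta^2)$ for the other powers of $2$. It remains to show that $\varphi_\theta\ge-e_{2\theta}/4-O(\omega)$ at $L_k$.

By Lemma 5.1, the cell leading to $G_k$, if it is used, has $s\ge1/5$ and $g\le6$. In that cell,
$$s/(2\kappa)-3\theta g+2\theta^2\ge100-\tfrac98\cdot36>0. \tag{13}$$
If the cell $(1,1)$ is used, let $\tilde w$ be $\alpha$ times its continuation payoff at $S_k$. Then $\varphi_{2\theta}(\tilde w)\ge-e_{2\theta}$.

*The case $k=1$.* The cell $(1,1)$ has payoff $\tilde w/4+O(\omega)$. The cell $(1,2)$ has gain $\alpha/4+O(\omega)$ and loss $O(\omega)$.

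By deviating to row 2, player 1 secures $-O(\omega)$ against column 1 and $\alpha/2-O(\omega)$ against column 2. So (10) gives
$$\mu_{12}\,g_{12}\le\mu_{11}\,g_{11}+O(\omega).$$
The first row therefore contributes to $\varphi_\theta$ at least
$$\mu_{11}\big(s_{11}/\kappa-6\theta g_{11}+2\theta^2\big)-O(\omega)\ \ge\ \tfrac14\mu_{11}\varphi_{2\theta}(\tilde w)-O(\omega).$$
In the second row, the cell $(2,1)$ has payoff $O(\omega)$, and (13) covers the cell $(2,2)$. That row contributes at least $-O(\omega)$.

*The case $k=2$.* Here $\mu$ is a product. Let $m$ be the probability of row 1, and let $g$ and $s$ be the resulting gain and loss. If $g\le0$, then $\varphi_\theta\ge-O(\omega)$ by (11). Suppose that $g>0$.

Column 2 secures $\alpha(\frac12-m)-O(\omega)$ for player 2, whose payoff is $-g-s\le O(\omega)$. Hence $m\ge\frac12-O(\omega)$.

Since player 1 uses row 1, $g$ equals the gain of that row. By (11), $s$ is at least half the loss of that row, less $O(\omega)$. Thus, up to $O(\omega)$, $\varphi_\theta$ is at least an average over the columns $b$ of
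$$s_{1b}/(2\kappa)-3\theta g_{1b}+2\theta^2 .$$
For $b=2$ this is positive by (13). For $b=1$ the payoff is $\tilde w/2+O(\omega)$, and the expression equals $\frac14\varphi_{2\theta}(\tilde w)+O(\omega)$.

This proves (12) in both cases. ■

The next lemma shows that the vertices are nearly attained.

**Lemma 5.4** *Suppose that a perfect equilibrium at $S_k$ has gain $g\in[\sqrt\lambda,2\theta_0]$ and loss $s\le g/4$. Then there is another one whose gain and loss satisfy*
$$|g'-g/2|\le g^2,\qquad s'\le(1+2g)\,s/4+O(\omega).$$

**Proof.** At $S_k$ the players agree on $L_k$. If the play returns to $S_k$ without a deviation, they follow the given equilibrium. At $G_k$ they use the equilibrium of Lemma 5.1. Note that $\lambda\le g^2$ and $\omega\le\zeta g^2$.

*The case $k=1$.* The device recommends row 1. It privately recommends column 2 with probability $\nu=g-2g^2$, and column 1 otherwise. If player 2 disobeys and $S_1$ is reached, the players agree on $(-10,-10)^*$.

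The advantage of obedience for player 1 is
$$\tfrac\alpha4\big[(1-\nu)g-\nu\big]+O(\omega)\ \ge\ \tfrac\alpha4g^2-O(\omega)>0 .$$
Player 2, when told column 1, gets at least $-g$, against about $-1/4$ by deviating. When told column 2, she gets about $-1/4$, against about $-10/4$. So this is a perfect equilibrium. Its payoff at $S_1$ has
$$g'=\tfrac{\alpha^2}4(2g-3g^2+2g^3)+O(\omega),\qquad s'=\tfrac{\alpha^2}4(1-\nu)s+O(\omega).$$

*The case $k=2$.* Player 2 plays column 1, and player 1 plays row 1 with probability $m=\frac12+g$. The public lottery at $\langle[1],[-1]\rangle$ is chosen to make him exactly indifferent between the rows.

Player 2 gets $-\alpha(g+ms)/2+O(\omega)$, which is at least $-\frac58\alpha g-O(\omega)$. A deviation gives her $\alpha(\frac12-m)+O(\omega)=-\alpha g+O(\omega)$. So this is a perfect public equilibrium. Its payoff at $S_2$ has
$$g'=\tfrac{\alpha^2}2g+O(\omega),\qquad s'=\tfrac{\alpha^2}4(1+2g)s+O(\omega).$$

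In both cases the stated bounds follow, using (11) for the loss. ■

### 5.3 Proof of the divergence

**Proposition 5.1** *For $\alpha=\alpha_n$ with $n$ large, the state $I_k$ has a perfect equilibrium with payoff $O(\lambda)$.*

**Proof.** Put $\theta=2^{-n}$, so that $\sqrt\lambda=0.98\,\theta$. Start with the equilibrium at $S_k$ in which the players agree on $Z$. Its gain and loss are $\theta_0$ and $\kappa\theta_0^2$, each up to a factor $1+O(\zeta+\lambda)$. Apply Lemma 5.4 repeatedly, obtaining gains $g_j$ and losses $s_j$.

As long as the lemma applies, $g_{j+1}\le0.51g_j$. Hence $\sum g_j\le2.1\,\theta_0$, and the products $\prod(1\pm2g_j)$ lie in $[0.995,1.005]$. It follows that
$$0.99\le\frac{g_j}{\theta_02^{-j}}\le1.01,\qquad s_j\le1.01\,\kappa\theta_0^2\,4^{-j}+O(\omega).$$
These bounds in turn imply the hypotheses of the lemma for $j<n-10$. At $j=n-10$ we obtain a perfect equilibrium at $S_k$ with
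$$g\ge0.99\,\theta\ge1.01\sqrt\lambda,\qquad s\le1.06\,\kappa\lambda .$$

At $N_k$, player 1 prefers this equilibrium to the stationary equilibrium of Lemma 5.2, so he chooses $S_k$.

At $M_k$, take the lottery between $N_k$ and $[-1]$ that gives the two players equal payoffs. The loss is at most $1.07\kappa\lambda$, so each player gets at least $-0.535\kappa\lambda$. By (11), each gets at most $O(\omega)$.

At $I_k$, the cell $(1,1)$ then has payoff $O(\lambda)$ and gives each player at least $0.015\kappa\lambda-O(\omega)$. A deviation gives at most $O(\omega)$, which is smaller when $\zeta$ is small. ■

**Proposition 5.2** *For $\alpha=\alpha'_n$ with $n$ large, every equilibrium at $I_k$ plays the cell $(3,3)$ with probability one.*

**Proof.** Now $\theta=2^{-n}=\frac34\sqrt\lambda$. Put $\psi(w)=s/\kappa-2\lambda g$.

Suppose that player 1 chooses $S_k$ at $N_k$ with positive probability. By (10) and Lemma 5.2, the continuation has $g\ge\sqrt\lambda\,(1-O(\zeta+\sqrt\lambda))$. By Lemma 5.3 it satisfies
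$$\psi\ge(3\theta-2\lambda)g-2\theta^2-O(\omega)\ge\lambda\big(\tfrac98-O(\zeta+\sqrt\lambda)\big).$$
By Lemma 5.2, an equilibrium at $Q$ has $\psi\ge\sqrt\lambda$. Also $\psi=2\lambda$ at $[-1]$, and $\psi>1$ at $\Omega$. Every equilibrium payoff $w$ at $M_k$ therefore satisfies
$$\psi(w)\ge1.12\,\lambda. \tag{14}$$

At $I_k$, row 2 is strictly better than row 1 against columns 2 and 3. Against column 1 it yields $O(\omega)$. The same holds for player 2, with rows and columns exchanged.

Suppose that $\mu_{11}>0$. By (10), both players get at least $-O(\omega)$ in the cell $(1,1)$. Its continuation $w$ at $M_k$ then has $\alpha s\le1.1\kappa\lambda+O(\omega)$ and $g\ge-O(\lambda)$. So $\psi(w)\le1.1\lambda+O(\omega+\lambda^2)$, which contradicts (14).

Hence $\mu_{11}=0$, and (10) excludes the rest of row 1 and of column 1. At $F$, uniform play guarantees each player more than $-15$. In the remaining $2\times2$ game, action 3 therefore secures strictly more than action 2 gives, against either action of the opponent. By (10), $\mu_{33}=1$. ■

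**Proof of Theorem 4.1:** For all $\alpha$ near one, playing $(3,3)$ at $I_k$ and then any public lottery at $F$ is a perfect public equilibrium. Using the same lottery in both branches gives a triangle of payoffs. Its vertices are within $O(\zeta+\lambda)$ of $(-2,-2)$, $(-2,-3)$ and $(-3,-2)$. This proves iii).

Up to $O(\zeta+\lambda)$, the sum $w^1+w^2$ at the initial state is the average of the sums at $I_1$ and $I_2$. We neglect such terms below, and recall that public equilibria are mediated equilibria.

Let $\alpha=\alpha_n$. Using Proposition 5.1 in both branches gives a perfect mediated equilibrium with sum $0$. Using it at $I_2$, and going to $(-2,-2)^*$ from $I_1$, gives a perfect public equilibrium with sum $-2$. This proves i).

Let $\alpha=\alpha_n'$. By Proposition 5.2, every mediated equilibrium has sum at most $-4$ at $I_1$. No stage payoff has a sum above $2$, so the sum at the initial state is at most $-1$. For a public equilibrium, Proposition 5.2 applies in both branches, and the sum is at most $-4$. This proves ii).

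The supremum of $w^1+w^2$ over a nonempty bounded set is continuous for the Hausdorff distance. By i) and ii), it has no limit for any of the four sets. ■
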